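\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}:}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Total variation limit theorems on growing grids for some linear processes with innovations in the domain of attraction of a stable law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear process with coefficients $a_i=i^{-1}\ell(i)$, where $\ell$ is positive and slowly varying, and with centered i.i.d.\ innovations attracted to an $\alpha$-stable law, $\alpha\in(1,2]$. Xu proved that the finite-dimensional distributions of its normalized partial sums converge to those of a stable L\'evy process. We show that they converge in total variation, provided that the innovation law has an absolutely continuous component or that a Gaussian error of fixed variance is added to each unnormalized increment. Without this proviso the conclusion can fail. Under it, we also find the order of the distance for $m\ge3$ consecutive increments of large length $n$, uniformly in $m$. It is the sum of an explicit memory term and a term involving only independent variables. If moreover $\alpha<2$ and the characteristic function of the innovations is stable near zero up to a higher power, then the order is
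\[
\min\Big\{1,\ m^{1/\alpha}\ell(n)\Big/\sum_{i=1}^n a_i\Big\},
\]
and we compute the limit of the distance in the critical window.
\end{abstract}

\section{Introduction}

Consider the linear process
\begin{equation}\label{lp}
X_n=\sum_{i=1}^\infty a_i\varepsilon_{n-i},\qquad a_i=i^{-1}\ell(i),
\end{equation}
where $\ell$ is positive and slowly varying at infinity. The innovations $\varepsilon_j$ are i.i.d., with mean zero and characteristic function $\phi$. We assume that $B_N^{-1}\sum_{j=1}^N\varepsilon_j$ converges in law to $Z_1$, where $Z$ is the L\'evy process with
\[
\E e^{\iota uZ_t}=e^{-t\psi(u)},\qquad \psi(u)=\sigma|u|^\alpha\big(1-\iota D\sgn(u)\big),\qquad \sigma>0,\quad \alpha\in(1,2].
\]
The positive sequence $B_N$ is regularly varying with index $1/\alpha$. In \cite{X} it is written $N^{1/\alpha}H_\alpha^{1/\alpha}(N)$. Put
\[
S_N=\sum_{n=1}^NX_n,\qquad L(N)=\sum_{i=1}^Na_i,\qquad A_N=B_NL(N),\qquad \rho_N=\frac{\ell(N)}{L(N)}.
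\]
By Karamata's theorem, $L(N)$ and $\rho_N$ are slowly varying and $\rho_N\to0$. Xu \cite{X}, working with innovations of infinite variance, proved that
\begin{equation}\label{xu}
\{A_N^{-1}S_{[Nt]}:t\ge0\}\overset{f.d.d.}{\longrightarrow}\{Z_t:t\ge0\}.
\end{equation}

Stable limits for linear processes with other coefficients were obtained in \cite{A,DR,AT,BJL}. For associated sequences, Louhichi and Rio \cite{LR} showed how to pass from finite-dimensional convergence to convergence in the Skorokhod $M_1$ topology. A local limit theorem for a single partial sum is given in \cite{PSXY}, and nonlinear functionals of (\ref{lp}) are treated in \cite{XXY}. The closest work is that of Yu \cite{Y}, on tempered versions of (\ref{lp}) with $L(N)\to\infty$. It proves $M_1$ convergence for $\alpha<2$ and, under weak or moderate tempering, identifies a second-order term of relative size $\rho_N$ with a logarithmic kernel. For sums of i.i.d.\ variables, stable limit theorems are also known in total variation; see \cite{IL,LXY}. We know of no such result for the joint laws in (\ref{xu}).

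In this paper we strengthen (\ref{xu}) to convergence in total variation and let the number of time points grow with $N$. We determine how finely the partial sum process can be sampled before its memory distinguishes it from every L\'evy process. Weak convergence, even in a Skorokhod topology, does not answer this question.

We need some notation. Fix $\theta\ge0$, and let $\eta_1,\eta_2,\dots$ be i.i.d.\ standard normal variables, independent of the innovations. Our smoothness assumption is
\begin{equation}\label{S}
\theta>0,\quad\text{or the law of $\varepsilon_1$ has a nonzero absolutely continuous component.}
\end{equation}
Write $\dtv(V,V')=\sup_E|\Prob(V\in E)-\Prob(V'\in E)|$. For $0=t_0<t_1<\dots<t_m$, let
\[
\Delta_N(t_1,\dots,t_m)=\dtv\bigg(\Big(\frac{S_{[Nt_k]}-S_{[Nt_{k-1}]}+\theta\eta_k}{A_N}\Big)_{k\le m},\ \big(Z_{t_k}-Z_{t_{k-1}}\big)_{k\le m}\bigg).
\]
For $N=mn$, define
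\[
\Delta_{n,m}=\Delta_N\Big(\frac1m,\frac2m,\dots,1\Big),\qquad \kappa_{n,m}=\rho_n\frac{B_{mn}}{B_n}.
\]
Finally, let $M_{n,m}$ be the total variation distance between $m$ independent copies of the variable $A_N^{-1}(\sum_{r=1}^nL(r)\varepsilon_r+\theta\eta_1)$ and $m$ independent copies of $Z_{1/m}$. It measures the error of the stable approximation for independent summands.

Our first result holds in the whole domain of attraction.

\begin{theorem}\label{thm1}
Let $\alpha\in(1,2]$ and assume (\ref{S}).
\begin{enumerate}
\item[(i)] For fixed $0<t_1<\dots<t_m$, we have $\Delta_N(t_1,\dots,t_m)\to0$ as $N\to\infty$.
\item[(ii)] There are positive constants $c,C,n_0$ such that, for all $n\ge n_0$ and all $m\ge3$,
\[
c\,\big((\kappa_{n,m}\wedge1)+M_{n,m}\big)\le\Delta_{n,m}\le C\,\big((\kappa_{n,m}\wedge1)+M_{n,m}\big).
\]
\item[(iii)] If $n\to\infty$ and $m=m(n)$ satisfies $\kappa_{n,m}\to\infty$, then $\Delta_{n,m}\to1$.
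\end{enumerate}
\end{theorem}

The answer becomes explicit under the second-order condition
\begin{equation}\label{R}
\alpha<2,\qquad B_n=n^{1/\alpha},\qquad \phi(u)=1-\psi(u)+O(|u|^\beta)\ \text{ as $u\to0$, for some $\beta\in(\alpha,2)$.}
\end{equation}
This covers centered laws with $\Prob(\pm\varepsilon_1>y)=c_\pm y^{-\alpha}+O(y^{-\beta})$ and $c_++c_->0$, including lattice ones. Let $f$ be the density of $Z_1$, which is positive on $\R$. Let $J_1,J_2,\dots$ be the jumps of $Z$ on $[0,1]$ in decreasing order of modulus, and let $\xi_{i,k}$ be i.i.d.\ with density $f$, independent of $Z$. With $g(y)=\ln(1+1/y)$, set
\begin{equation}\label{profile}
\Lambda_x=\prod_{i=1}^\infty\int_0^1\prod_{k=1}^\infty\frac{f\big(\xi_{i,k}-xJ_i\,g(k-1+s)\big)}{f(\xi_{i,k})}\,ds,\qquad \Phi(x)=\E(1-\Lambda_x)^+ .
\end{equation}
We check in Section 3 that these products converge.

\begin{theorem}\label{thm2}
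Assume (\ref{S}) and (\ref{R}), so that $\kappa_{n,m}=m^{1/\alpha}\rho_n$.
\begin{enumerate}
\item[(i)] For fixed times, $\Delta_N(t_1,\dots,t_m)=O(\rho_N)$. Moreover, there are positive constants $c,C,n_0$ such that, for all $n\ge n_0$ and $m\ge3$,
\[
c\min\{1,m^{1/\alpha}\rho_n\}\le\Delta_{n,m}\le C\min\{1,m^{1/\alpha}\rho_n\}.
\]
\item[(ii)] If $n\to\infty$ and $m^{1/\alpha}\rho_n\to x\in(0,\infty)$, then $\Delta_{n,m}\to\Phi(x)\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Since $\eta_k/A_N\to0$, Theorem \ref{thm1}(i) with $\theta=1$ contains (\ref{xu}) for every innovation law allowed in \cite{X}. If $a_i=1/i$ and (\ref{S}), (\ref{R}) hold, then $\Delta_{n,m}$ has order $\min\{1,m^{1/\alpha}/\ln N\}$. Thus, as $n\to\infty$, the L\'evy approximation holds in total variation exactly when $m=o((\ln N)^\alpha)$.

The lower bound $c(\kappa_{n,m}\wedge1)$ and Theorem \ref{thm1}(iii) are proved without (\ref{S}), and with any exchangeable vector in place of the increments of $Z$. So they cannot be avoided by another normalizer or another L\'evy process.
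\end{remark}

\begin{remark}\rm
Assumption (\ref{S}) cannot be deleted. Take $\theta=0$ and integer-valued innovations. Put $i_k=k!/[\ln k]$ for $k\ge3$. Let $a_i=1/i$ for $i\le6$ and $a_i=\lceil k!/i\rceil/k!$ for $i_{k-1}\le i\le i_k$, $k\ge4$. These formulas agree at the endpoints, and $ia_i\to1$. For large $k$, the number $k!a_i$ is an integer whenever $i\le i_k$, and on $[i_{k-1},i_k]$ the sequence changes at most $k\ln k$ times, each time by $1/k!$. Hence, for $p\in(1,\alpha)$,
\[
\sum_{i>i_k}|k!(a_i-a_{i-1})|^p\le\sum_{l>k}l\ln l\,(k!/l!)^p\longrightarrow0.
\]
By the von Bahr--Esseen inequality, the distance from $k!(X_1-X_0)$ to $\mathbb Z$ tends to zero in probability. The same holds for $k!(S_{2n}-2S_n)$, which is a finite sum of shifts of this variable. By the Riemann--Lebesgue lemma the law of $S_{2n}-2S_n$ is singular, so $\Delta_{n,m}=1$ for all $n\ge1$ and $m\ge2$.
\end{remark}

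The proofs borrow several ideas. Lemma \ref{shift} is a variant of the Hellinger process bounds of Kabanov, Liptser and Shiryaev \cite{KLS}. Fisher information in stable limit theorems was studied through characteristic functions in \cite{BCG}. The function $g$ is the logarithmic kernel that appears in \cite{KMV,Y}. Limits built, like (\ref{profile}), from the innovations that follow the large ones occur in the work of Davis, Knight and Liu \cite{DKL} on autoregressions.

Below, $c$ and $C$ are positive constants that may vary between occurrences. They may depend on $\ell$, $\theta$, the innovation law and the sequence $(B_n)$, but not on $n$ or $m$. The integer $n$ is always large enough. We write $\iota=\sqrt{-1}$, $[y]$ for the integer part, $|\cdot|$ for the Euclidean norm, and $\|V\|_p=(\E|V|^p)^{1/p}$. The Fisher information of a density $h$ is $I(h)=\int(h')^2/h$.

\section{Proof of Theorem \ref{thm1}}

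Write $N=mn$, $b=B_N/B_n$ and $\kappa=\kappa_{n,m}=\rho_nb$. Let $g_n(r)=(L(r+n)-L(r))/\ell(n)$ for $r\ge1$. Then
\[
W_k:=A_n^{-1}(S_{kn}-S_{(k-1)n}+\theta\eta_k)=U_k+R_k,
\]
where
\[
U_k=\frac1{A_n}\Big(\sum_{r=1}^nL(r)\varepsilon_{kn-r}+\theta\eta_k\Big),\qquad R_k=\frac{\rho_n}{B_n}\sum_{r=1}^\infty g_n(r)\varepsilon_{(k-1)n-r}.
\]
We call $(\varepsilon_{(k-1)n},\dots,\varepsilon_{kn-1},\eta_k)$ the $k$th block. The $U_k$ are i.i.d., and $R_k$ depends only on innovations preceding the $k$th block. Let $W,U,R$ be the corresponding vectors in $\R^m$. We will show that
\begin{align}
&\dtv(W,U)\le C\kappa,\label{upper}\\
&\inf_V\dtv(W,V)\ge c(\kappa\wedge1)\quad\text{for }m\ge3,\label{lower}\\
&\inf_V\dtv(W,V)\to1\quad\text{if }n\to\infty\text{ and }\kappa\to\infty,\label{cutoff}
\end{align}
where $V$ ranges over exchangeable random vectors in $\R^m$.

These statements give parts (ii) and (iii). Indeed, for $V_k=(A_N/A_n)(Z_{k/m}-Z_{(k-1)/m})$ we have $\Delta_{n,m}=\dtv(W,V)$ and $M_{n,m}=\dtv(U,V)$. Hence $|\Delta_{n,m}-M_{n,m}|\le C(\kappa\wedge1)\le C\Delta_{n,m}$.

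Fix $p\in(1,\alpha)$ and $\gamma\in(0,1/4)$ with $p(1-\gamma)>1$. If $\alpha<2$, we also require $\gamma<1/\alpha-1/2$. We use the standard truncated moment estimates in a domain of attraction \cite[VIII.9 and XVII.5]{F}:
\begin{equation}\label{trunc}
c\le\frac N{B_N^2}\E\big[\varepsilon_1^2\one_{\{|\varepsilon_1|\le B_N\}}\big]\le C,\qquad \frac N{B_N^p}\E\big[|\varepsilon_1|^p\one_{\{|\varepsilon_1|>B_N\}}\big]\le C.
\end{equation}
The truncated second moment is monotone, so $B_N\ge c\sqrt N$ and $b\ge c\sqrt m$.

The function $G(y)=\min\{y^{-\gamma},y^{\gamma-1}\}$ is decreasing and lies in $L^p(0,\infty)\cap L^2(0,\infty)$. Summing Potter's bound $\ell(i)/\ell(n)\le C\max\{(i/n)^\gamma,(n/i)^\gamma\}$ \cite[Theorem 1.5.6]{BGT} against $1/i$ gives
\begin{equation}\label{potter}
g_n(r)\le CG(r/n)\quad(r\ge1),\qquad 0\le1-\frac{L(r)}{L(n)}\le C\rho_nG(r/n)\quad(1\le r\le n).
\end{equation}
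By the uniform convergence theorem, $g_n(\lceil ny\rceil)\to g(y)$ for each $y>0$. We begin with three lemmas.

\begin{lemma}\label{moment}
For vectors $c_j$ in a Euclidean space of any dimension,
\begin{equation}\label{mom}
\Big\|B_N^{-1}\sum_jc_j\varepsilon_j\Big\|_p\le C\Big(\frac1N\sum_j|c_j|^2\Big)^{1/2}+C\Big(\frac1N\sum_j|c_j|^p\Big)^{1/p}.
\end{equation}
Moreover, $\|R\|_p\le C\kappa$, and the contribution $R^-$ of $(\varepsilon_j)_{j<0}$ to $R$ satisfies $\|R^-\|_p\le C\kappa m^{-\gamma}$.
\end{lemma}

\begin{proof}
Split $\varepsilon_j$ according to whether $|\varepsilon_j|\le B_N$, and center both parts. For the bounded parts use orthogonality. For the others use the symmetrization bound
\[
\E\Big|\sum V_j\Big|^p\le2^p\,\E\Big(\sum|V_j|^2\Big)^{p/2}\le2^p\sum\E|V_j|^p,
\]
valid for independent centered vectors. Then (\ref{trunc}) gives (\ref{mom}).

Write $R=\kappa B_N^{-1}\sum_{j<N}c_j\varepsilon_j$. Since $\sum_{d\ge0}G(d+y)^2\le Cy^{-2\gamma}$ for all $y>0$, we have $|c_{ln-r}|\le C(n/r)^\gamma$ for $1\le l\le m$, $1\le r\le n$, and $|c_{-r}|\le C(n/r)^\gamma$ for $r\ge1$. Also $|c_{-r}|\le C\sqrt m\,G(r/n)$. Using the first bound on $c_{-r}$ for $r\le N$ and the second for $r>N$, we get $|c_{-r}|\le Cm^{-\gamma}G(r/N)$. Now apply (\ref{mom}) separately to $j\ge0$ and $j<0$.
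\end{proof}

\begin{lemma}\label{smooth}
Assume (\ref{S}), fix $0\le s<t\le1$, and let $V_n=A_n^{-1}(\sum_{sn<r\le tn}L(r)\varepsilon_r+\theta\eta_1)$.
\begin{enumerate}
\item[(a)] There are variables $V_n^*$ with positive smooth densities $h_n$ such that $I(h_n)\le C$ and $\dtv(V_n,V_n^*)\le Cn^{-c}$.
\item[(b)] $\dtv(V_n,Z_{t-s})\to0$.
\item[(c)] Under (\ref{R}), $\dtv(V_n,Z_{v_n})\le Cn^{-c}$ for some $v_n=t-s+O(\rho_n)$.
\end{enumerate}
The constants may depend on $s$ and $t$.
\end{lemma}

\begin{proof}
Put $\theta_*=\theta$ if $\theta>0$ and $\theta_*=1$ otherwise. Define $V_n^*$ as $V_n$ with $\theta_*$ in place of $\theta$, and let $\varphi_n$ be its characteristic function. Fix $s<s'<s''<t$, and let $K_1$ and $K_2$ be the sets of integers in $(s'n,s''n]$ and $(s''n,tn]$. With $\chi=(1-|\phi|^2)^{1/2}$, we have for $i=1,2$
\[
\Pi_i(u):=\prod_{r\in K_i}|\phi(uL(r)/A_n)|\le\exp\Big(-\frac12\sum_{r\in K_i}\chi(uL(r)/A_n)^2\Big).
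\]
The function $\chi^2$ is regularly varying at zero with index $\alpha>1$, and $n\chi(1/B_n)^2\to2\sigma$ \cite[Section 2.6]{IL}. On $K_i$ we have $1/2\le L(r)/L(n)\le1$. So Potter's bound gives $u_0>0$ such that
\begin{equation}\label{low}
\Pi_i(u)\le Ce^{-c|u|},\qquad |u|\le u_0B_n .
\end{equation}

Next let $u_0B_n\le|u|\le\sqrt nA_n$. Put $v=u/A_n$ and $k=[n^{-1/8}/(|v|a_n)]$. Uniformly in this range, $k\to\infty$ and $k=o(n)$. If $r$ and $r+k$ belong to $K_i$, then $|vL(r+k)-vL(r)|$ lies between $cn^{-1/8}$ and $Cn^{-1/8}$. The identity $\sqrt2\,\chi(y)=\|e^{\iota y(\varepsilon_1-\varepsilon_2)}-1\|_2$ shows that $\chi(y-z)\le\chi(y)+\chi(z)$, and that $\chi(y)\ge c|y|$ near zero. Hence
\[
\chi(vL(r))^2+\chi(vL(r+k))^2\ge cn^{-1/4}.
\]
Summing over $r$ gives $\Pi_i(u)\le e^{-cn^{3/4}}\le e^{-c|u|^{1/3}}$, since $A_n\le n$. For $|u|>\sqrt nA_n$ we have $|u|/A_n\ge|u|^{1/3}$. Altogether,
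\[
\Pi_i(u)\,e^{-\theta_*^2u^2/(4A_n^2)}\le Ce^{-c|u|^{1/3}},\qquad u\in\R .
\]
Write $V_n^*$, in law, as a sum of two independent variables, containing the terms with $r\le s''n$ and $r>s''n$ respectively, and each containing half of the Gaussian variance. Their first absolute moments are bounded by (\ref{mom}), so the derivatives of their characteristic functions are bounded. The product rule yields
\begin{equation}\label{decay}
|\varphi_n(u)|+|\varphi_n'(u)|\le Ce^{-c|u|^{1/3}}.
\end{equation}
By the Cauchy--Schwarz inequality and Plancherel's theorem, it follows that for $j\le3$
\[
\|h_n^{(j)}\|_{L^1}\le C\|(1+|y|)h_n^{(j)}\|_{L^2}\le C.
\]

Every positive $C^2$ function $h$ satisfies the following local form of Glaeser's inequality:
\begin{equation}\label{glaeser}
\frac{h'(y)^2}{h(y)}\le2H,\qquad\text{where } H=\sup_{|z-y|\le w}|h''(z)|+\frac{2h(y)}{w^2},\quad w>0.
\end{equation}
Indeed, Taylor's formula gives $0\le h(y)-z|h'(y)|+z^2H/2$ for $0<z\le w$, and we may take $z=\sqrt{2h(y)/H}$. With $w=1$ we obtain $I(h_n)\le C(1+\|h_n''\|_{L^1}+\|h_n'''\|_{L^1})\le C$.

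For the distance estimates, note that sub-probability densities with bounded first absolute moments satisfy
\begin{equation}\label{L1}
\|h-\tilde h\|_{L^1}\le\inf_{z>0}\big(\sqrt{2z}\,\|h-\tilde h\|_{L^2}+C/z\big)\le C\|h-\tilde h\|_{L^2}^{2/3}.
\end{equation}
If $\theta>0$, then $V_n=V_n^*$ and (a) is proved. If $\theta=0$, represent the innovation law as a mixture in which one component has a bounded density. Let $E$ be the event that some $\varepsilon_r$, $r\in K_1$, is drawn from this component. Then $\Prob(E^c)\le e^{-cn}$. Restricted to $E$, the law of $A_n^{-1}\sum_{K_1}L(r)\varepsilon_r$ has a density bounded by $CB_n$, so its Fourier transform has squared $L^2$ norm at most $CB_n$. Also $\sup_{|y|\ge u_0/2}|\phi(y)|<1$, so $\Pi_2(u)\le e^{-cn}$ for $|u|\ge u_0B_n$. Therefore $\tilde\varphi_n(u)=\E[e^{\iota uV_n}\one_E]$ has exponentially small $L^2$ norm on $\{|u|\ge u_0B_n\}$. For the remaining $u$, (\ref{low}) gives
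\[
|\tilde\varphi_n(u)-\varphi_n(u)|\le e^{-cn}+Cu^2A_n^{-2}e^{-c|u|}.
\]
Together with (\ref{decay}), this shows $\|\tilde\varphi_n-\varphi_n\|_{L^2}\le Cn^{-c}$, and (\ref{L1}) completes the proof of (a).

By (\ref{potter}) and (\ref{mom}), $V_n^*-B_n^{-1}\sum_{sn<r\le tn}\varepsilon_r\to0$ in probability. Thus $\varphi_n\to e^{-(t-s)\psi}$ pointwise, and in $L^2$ by (\ref{decay}). Now (b) follows from (\ref{L1}) and (a).

For (c), take $v_n=n^{-1}\sum_{sn<r\le tn}(L(r)/L(n))^\alpha$, which is $t-s+O(\rho_n)$ by (\ref{potter}). If $c_0>0$ is small and $|u|\le n^{c_0}$, then
\[
|\ln\varphi_n(u)+v_n\psi(u)|\le C\big(|u|^\beta n^{1-\beta/\alpha}+u^2A_n^{-2}\big)\le Cn^{-c}.
\]
Using (\ref{decay}) for larger $|u|$, we get $\|\varphi_n-e^{-v_n\psi}\|_{L^2}\le Cn^{-c}$. Apply (\ref{L1}) and (a) again.
\end{proof}

\begin{lemma}\label{shift}
Let $\Xi_0,\dots,\Xi_m$ be independent random elements of Polish spaces. For $1\le k\le m$, let $U_k$ and $s_k$ be real functions of $\Xi_k$ that are independent of each other, and let $R_k$ be a real function of $\Xi_0,\dots,\Xi_{k-1}$. Suppose that each $U_k$ has a positive $C^1$ density $h$ with $I(h)\le I$. Let $\mu_k(w,s)$ be measurable and depend on $w$ only through $w_1,\dots,w_{k-1}$. Define $W=U+R$ and, recursively, $W_k'=U_k+\mu_k(W',s)$. Then
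\[
\dtv(W,W')\le(1+2\sqrt I)\,\E\big(1\wedge|R-\mu(W,s)|\big).
\]
\end{lemma}

\begin{proof}
Without changing any joint law, we may take $\Xi_k$ to be a function of $U_k$, $s_k$ and an independent uniform variable $\zeta_k$. Condition on $\Xi_0$, $s$ and $\zeta$. The $U_k$ remain i.i.d. Each $R_k$ is now a function of $U_1,\dots,U_{k-1}$, and hence, by recursion, a function $\nu_k$ of $W_1,\dots,W_{k-1}$. The conditional laws $Q$ and $Q'$ of $W$ and $W'$ have densities $\prod h(w_k-\nu_k)$ and $\prod h(w_k-\mu_k)$. It suffices to prove the bound for these laws.

Since $\|(\sqrt h)'\|_{L^2}^2\le I/4$, we have $\int\sqrt{h(y-z)h(y-z')}\,dy\ge1-I(z-z')^2/8$. Suppose that $|\nu-\mu|\le t$ everywhere. Induction on $m$, conditioning on $w_1$, gives $\int\sqrt{dQ\,dQ'}\ge1-It^2/8$. Consequently
\begin{equation}\label{bounded}
\dtv(Q,Q')\le\sqrt I\,t/2.
\end{equation}

In general, let $\tau_t$ be the first $k$ with $\sum_{i\le k}(\nu_i-\mu_i)^2>t^2$, and $\tau_t=\infty$ if there is none. The event $\{\tau_t=k\}$ depends only on $w_1,\dots,w_{k-1}$. Let $Q_t$ be the law that uses the shift $\nu_k$ for $k<\tau_t$ and $\mu_k$ for $k\ge\tau_t$. By (\ref{bounded}), $\dtv(Q_t,Q')\to0$ as $t\downarrow0$.

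The laws $Q$, $Q_t$ and $Q_{2t}$ agree on $\{\tau_t=\infty\}$, and their $(w_1,\dots,w_{k-1})$-marginals agree on $\{\tau_t=k\}$. The shift vectors of $Q_t$ and $Q_{2t}$ differ by at most $2t$. Applying (\ref{bounded}) conditionally on the coordinates before $\tau_t$, we get
\[
\dtv(Q_t,Q_{2t})\le\sqrt I\,t\,Q(|\nu-\mu|>t).
\]
Also $\dtv(Q_1,Q)\le Q(|\nu-\mu|>1)$. Sum over $t=2^{-j}$, $j\ge1$, and use $\sum_{j\ge1}2^{-j}\one_{\{y>2^{-j}\}}\le2(y\wedge1)$.
\end{proof}

\step{Proof of part (i)} The distance from a joint law to a product law is at most the sum, over the coordinates, of the expected distances from the successive conditional laws to the factors. Conditioning on more variables can only increase these expectations. Put $n_k=[Nt_k]-[Nt_{k-1}]$, and condition on $\eta_1,\dots,\eta_{k-1}$ and $(\varepsilon_j)_{j<[Nt_{k-1}]}$. These determine the first $k-1$ coordinates. The $k$th coordinate has the form
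\begin{equation}\label{cond}
(A_{n_k}/A_N)(\widetilde U+\widetilde R).
\end{equation}
Here $\widetilde U$ is independent of the conditioning and has the law of $U_1$ for $n=n_k$, while $\widetilde R$ is determined by the conditioning. Lemma \ref{moment} gives $\E|\widetilde R|\le C\rho_{n_k}$, and Lemma \ref{smooth}(b) gives $\dtv(\widetilde U,Z_1)\to0$. Finally, $A_{n_k}/A_N\to(t_k-t_{k-1})^{1/\alpha}$. The claim follows from the continuity of translations and dilations in $L^1$.

\step{Proof of (\ref{upper})} We may assume $\kappa\le1$. By Lemma \ref{smooth}(a), we can adjoin to the $k$th block, independently for each $k$, a variable $U_k^*$ with density $h_n$ such that $\Prob(U_k^*\ne U_k)\le Cn^{-c}$. Lemma \ref{shift}, with $\mu=0$ and constant $s_k$, and Lemma \ref{moment} give $\dtv(U^*+R,U^*)\le C\kappa$. Replacing $U^*$ by $U$ costs at most $Cmn^{-c}$. Since $\kappa\ge c\sqrt m\rho_n$ and $\rho_n$ is slowly varying,
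\begin{equation}\label{poly}
mn^{-c}\le C\kappa^2\rho_n^{-2}n^{-c}\le C\kappa^2n^{-c/2}.
\end{equation}
This proves (\ref{upper}).

\step{Proof of (\ref{lower})} First suppose that $\kappa\le\kappa_0$, where $\kappa_0\le1$ is a small constant chosen below. Consider
\[
T(w)=\sum_{k=1}^{[m/3]}\big(e^{\iota w_{3k-2}/b}-1\big)\big(e^{\iota w_{3k-1}}-e^{\iota w_{3k}}\big).
\]
Exchanging $w_{3k-1}$ and $w_{3k}$ for all $k$ changes the sign of $T$. So $T(V)$ is symmetric whenever $V$ is exchangeable. We claim that, in contrast,
\begin{equation}\label{drift}
|\E T(W)|\ge c\kappa .
\end{equation}

Choose $u_1>0$ with $|\phi-1|\le1/2$ on $[-u_1,u_1]$, and let $\lambda(y)=N\ln\phi(y/B_N)$ for $|y|\le u_1B_N$. Then $\lambda(0)=\lambda'(0)=0$. We have
\[
|\phi'(u)-\phi'(v)|\le|u-v|\,\E\big[\varepsilon_1^2\one_{\{|\varepsilon_1|\le B_N\}}\big]+2|u-v|^{p-1}\E\big[|\varepsilon_1|^p\one_{\{|\varepsilon_1|>B_N\}}\big].
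\]
Since $\phi'$ is bounded and $B_N^2\ge cN$, it follows from (\ref{trunc}) that
\begin{equation}\label{holder}
|\lambda'(y)-\lambda'(z)|\le C\big(|y-z|+|y-z|^{p-1}\big).
\end{equation}
As $N\to\infty$, $\lambda\to-\psi$ pointwise. So (\ref{holder}) also implies $\lambda'(1)\to-\alpha\psi(1)\ne0$.

Fix $d\in\{1,2\}$. For $j<n$, let $x_j/B_N$ and $y_j/B_N$ be the coefficients of $\varepsilon_j$ in $W_1/b$ and in $W_{1+d}$. Explicitly,
\begin{align*}
x_{n-r}&=L(r)/L(n), & y_{n-r}&=\kappa g_n((d-1)n+r) &&(1\le r\le n),\\
x_{-r}&=\rho_ng_n(r), & y_{-r}&=\kappa g_n(dn+r) &&(r\ge1).
\end{align*}
In both lines, $y_j$ and $|x_j-\one_{\{j\ge0\}}|$ are at most $C\kappa G(r/n)$, by (\ref{potter}). In particular, $x_j+y_j\le Cn^\gamma\le u_1B_N$. By independence and stationarity,
\[
\E e^{\iota(W_1/b+W_{1+d})}=\E e^{\iota W_1/b}\;\E e^{\iota W_1}\;e^{\Gamma_d},\qquad \Gamma_d=\frac1N\sum_{j<n}\big(\lambda(x_j+y_j)-\lambda(x_j)-\lambda(y_j)\big).
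\]
By (\ref{holder}), the $j$th summand differs from $\lambda'(1)y_j\one_{\{j\ge0\}}$ by at most $C\kappa^p(G(r/n)^2+G(r/n)^p)$. Therefore, as $n\to\infty$ and uniformly in the $m$ under consideration,
\[
\Gamma_d=\frac\kappa m\Big(-\alpha\psi(1)\int_{d-1}^dg(y)\,dy+o(1)+O(\kappa^{p-1})\Big).
\]
Now
\[
\E T(W)=[m/3]\;\E e^{\iota W_1/b}\;\E e^{\iota W_1}\,\big(e^{\Gamma_1}-e^{\Gamma_2}\big).
\]
The two expectations on the right are bounded away from zero, because $W_1$ converges in law to $Z_1$ and $1/b\le C$. Since $\int_0^1g>\int_1^2g$, (\ref{drift}) follows if $\kappa_0$ is small enough.

We next turn $T$ into a bounded test function. Let $\Sigma(w)^2=\sum_{k\le m}|e^{\iota w_k/b}-1|^2$. The Cauchy--Schwarz inequality and $b\ge c\sqrt m$ give
\begin{equation}\label{lip}
|T(w')-T(w)|\le C(1+\Sigma(w))\,|w'-w|.
\end{equation}
Since $\lambda$ is uniformly bounded on $[0,1]$, we have $\E e^{\iota U_1/b}=1+O(1/m)$, and thus $\E\Sigma(U)^2\le C$. The terms of $\Sigma(U)^2$ are independent and lie in $[0,4]$, so $\E\exp(\Sigma(U)^2)\le C$. The terms of $T(U)$ are independent and centered, so $\E|T(U)|^2\le C$. Fix $p'\in(1,p)$. By (\ref{lip}), H\"older's inequality and Lemma \ref{moment},
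\[
\|T(W)-T(U)\|_{p'}\le C\kappa .
\]
In particular, $\E|T(W)|\le C$.

Choose a complex number $\omega$ of modulus one such that $T_*=\mathrm{Re}(\omega T)$ satisfies $\E T_*(W)=|\E T(W)|$. Put $F=\sin(tT_*)$ with $t>0$. Then $\E F(V)=0$ for every exchangeable $V$, and $\E F(U)=\E T_*(U)=0$. With $a=1-1/p'$, we have
\[
|\sin y-\sin z-(y-z)|\le2|y-z|(|y|+|z|)^a.
\]
H\"older's inequality now gives
\[
\E F(W)\ge ct\kappa-2t^{1+a}\|T(W)-T(U)\|_{p'}\big(\E|T(W)|+\E|T(U)|\big)^a\ge(ct-Ct^{1+a})\kappa .
\]
For a small fixed $t$ we obtain $\E F(W)\ge c\kappa$. As $|F|\le1$, this proves (\ref{lower}) for $\kappa\le\kappa_0$.

Let $m_0=m_0(n)$ be the largest integer such that $\kappa_{n,k}\le\kappa_0$ for all $k\le m_0$. Since $\rho_n\to0$ and $B_n$ is regularly varying, $m_0\to\infty$ and $\kappa_{n,m_0}\to\kappa_0$. If $\kappa>\kappa_0$, then $m>m_0$, and we apply the preceding bound to the first $m_0$ coordinates.

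\step{Proof of (\ref{cutoff})} If $\kappa\to\infty$, then $m/m_0\to\infty$. Let $F$ be the test function constructed for $m_0$ coordinates. Fix an integer $K$, and put
\[
F_i(w)=F(w_{im_0+1},\dots,w_{(i+1)m_0}),\qquad \bar F=\frac1K\sum_{i=0}^{K-1}F_i .
\]
For exchangeable $V$, the variables $F_i(V)$ are centered and orthogonal, since a permutation can reverse the sign of any one of them and fix the others. Hence $\E\bar F(V)^2\le1/K$. On the other hand, $\E\bar F(W)\ge c_1>0$ by stationarity, with $c_1$ independent of $K$.

Let $F_i'$ be obtained from $F_i(W)$ by setting $\varepsilon_j=0$ for $j<im_0n$. The $F_i'$ are independent. For vectors of length $m_0$, the quantity $\Sigma(W)\le\Sigma(U)+|R|/b$ is bounded in probability, and $\|R^-\|_p\le Cm_0^{-\gamma}\to0$. So (\ref{lip}) and stationarity show that $F_i(W)-F_i'\to0$ in probability. Thus $\mathrm{Var}\,\bar F(W)\le1/K+o(1)$. Chebyshev's inequality for the set $\{\bar F>c_1/2\}$ gives
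\[
\inf_V\dtv(W,V)\ge1-\frac8{c_1^2K}-o(1).
\]
Letting $K\to\infty$ finishes the proof of Theorem \ref{thm1}. \hfill\rule{0.5em}{0.5em}

\section{Proof of Theorem \ref{thm2}}

Now $b=m^{1/\alpha}$. Let $f_v$ be the density of $Z_v$. Since $\alpha>1$, the function $u^2e^{-\psi(u)}$ has four integrable weak derivatives, so $|f''(y)|\le C(1+|y|)^{-4}$. Taking $w=(1+|y|)/2$ in (\ref{glaeser}) gives $\int(1+y^2)(f')^2/f<\infty$. Thus $I(f)<\infty$, and differentiating $\sqrt{f_v}$ with respect to $\ln v$ shows that
\begin{equation}\label{scale}
\big\|\sqrt{f_v}-\sqrt{f_{v'}}\big\|_{L^2}\le C|\ln(v/v')|.
\end{equation}

\step{Proof of part (i)} In (\ref{cond}) we now have $A_{n_k}/A_N=(t_k-t_{k-1})^{1/\alpha}+O(\rho_N)$. By Lemma \ref{smooth}(c), (\ref{bounded}) and (\ref{scale}), the conditional law of the $k$th coordinate is within $C(\rho_N+|\widetilde R|)$ of the law of $Z_{t_k-t_{k-1}}$. Taking expectations proves the bound for fixed times.

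Next, $(A_N/A_n)Z_{1/m}$ has the law of $(L(N)/L(n))Z_1$, and Potter's bound gives $0\le\ln(L(N)/L(n))\le C\rho_nm^\gamma$. Squared Hellinger distance is subadditive over products. Hence Lemma \ref{smooth}(c), (\ref{scale}) and (\ref{poly}) yield
\begin{equation}\label{M}
M_{n,m}\le Cmn^{-c}+C\rho_nm^{1/2+\gamma}\le C\kappa^2n^{-c/2}+C\kappa\,m^{1/2+\gamma-1/\alpha}.
\end{equation}
The last exponent is negative. So $M_{n,m}\le C(\kappa\wedge1)$, and Theorem \ref{thm1}(ii) applies.

\step{Proof of part (ii)} We first interpret (\ref{profile}). Let $s_1,s_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of $(J,\xi)$, and put
\[
\xi^x_{i,k}=\xi_{i,k}+xJ_i\,g(k-1+s_i).
\]
Given $J$, the sum of the squared shifts has expectation $x^2\|g\|_{L^2}^2\sum J_i^2$, which is almost surely finite. As $f>0$ and $I(f)<\infty$, Kakutani's theorem \cite{K} shows that a square-summable shift of an i.i.d.\ sequence with density $f$ has an equivalent law, whose density is the infinite product of the likelihood ratios. Apply this to each row and average over $s_i$. We find that the $i$th factor of $\Lambda_x$ is the density of the $i$th shifted row, given $J$. Applied to the whole array, the same theorem shows that the law of $(J,\xi^x)$ is absolutely continuous with respect to that of $(J,\xi)$. The rows are independent given $J$, so by martingale convergence the density is $\Lambda_x$. Therefore
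\[
\Phi(x)=\dtv\big((J,\xi),(J,\xi^x)\big)<1.
\]

Suppose that $\kappa\to x\in(0,\infty)$. Then $m\to\infty$, $m=n^{o(1)}$, and $M_{n,m}\to0$ by (\ref{M}). It suffices to prove $\dtv(W,U)\to\Phi(x)$, as positivity of the limit then follows from part (i).

Fix an integer $q\ge1$ and $\delta>0$. Put
\[
g^q(y)=g(\lceil qy\rceil/q)\one_{\{y\le q\}},\qquad e_q=\|g-g^q\|_{L^2(0,\infty)} .
\]
Since $0\le g^q\le g$, dominated convergence gives $e_q\to0$. Define $\Lambda^{q,\delta}$ and $\Phi^{q,\delta}$ as in (\ref{profile}), with $J_ig$ replaced by $J_i\one_{\{|J_i|>\delta\}}g^q$. Compare the two shifted arrays conditionally on $J$ and $s$, using (\ref{bounded}), which extends to infinite products. Jensen's inequality then gives
\[
|\Phi(x)-\Phi^{q,\delta}|\le C\,\E\bigg[1\wedge x\Big(e_q^2\sum_iJ_i^2+\|g\|_{L^2}^2\sum_{|J_i|\le\delta}J_i^2\Big)^{1/2}\bigg],
\]
which tends to zero as $\delta\to0$ and $q\to\infty$. We will construct a vector $W'$ such that
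\begin{align}
&\limsup_{n\to\infty}\dtv(W,W')\le Ce_q+C_q\delta^{1-\alpha/2},\label{approx}\\
&\lim_{n\to\infty}\dtv(W',U)=\Phi^{q,\delta},\label{limit}
\end{align}
where $C$ is independent of $q$ and $\delta$, and $C_q$ is independent of $\delta$. Part (ii) follows by letting $\delta\to0$ and then $q\to\infty$.

\step{Proof of (\ref{approx})} Write $U_l=\sum_{i=1}^qU_{l,i}$, where $U_{l,i}$ contains the terms with $(i-1)n/q<r\le in/q$ and one of $q$ i.i.d.\ pieces of the Gaussian term. Let
\[
\widehat R_k=\rho_n\sum_{l=1}^{k-1}\sum_{i=1}^qg^q(k-l-1+i/q)\,U_{l,i}.
\]
The Gaussian part of $\widehat R$ has expected norm at most $C_qm/A_n\to0$. Apart from it, $R-R^--\widehat R=\kappa B_N^{-1}\sum_{0\le j<N}c_j\varepsilon_j$, where
\[
\frac1N\sum_j|c_j|^2\le\frac1n\sum_{r=1}^n\sum_{d\ge0}\Big(g_n(dn+r)-g^q(d+r/n)\frac{L(r)}{L(n)}\Big)^2\longrightarrow e_q^2
\]
by (\ref{potter}) and dominated convergence. There are $N$ coefficients, so the second term on the right of (\ref{mom}) is dominated by the first. Lemma \ref{moment} yields
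\begin{equation}\label{Rhat}
\limsup_{n\to\infty}\E\big(1\wedge|R-\widehat R|\big)\le Ce_q.
\end{equation}

By Lemma \ref{smooth}(c), with $\theta/\sqrt q$ in place of $\theta$, each $U_{l,i}$ can be coupled with a variable distributed as $Z_{v_i}$, where $v_i=1/q+O(\rho_n)$, so that they differ with probability $O(n^{-c})$. We do this independently for all $(l,i)$. From now on $U_{l,i}$ denotes the stable variable. We redefine $U$, $\widehat R$ and $W=U+R$ accordingly, leaving $R$ unchanged. The change affects an event of probability $O(mn^{-c})=o(1)$, so it has no effect on (\ref{approx})--(\ref{Rhat}). Now $U_l$ has density $f_v$, with $v=\sum v_i\to1$.

Let $i_l$ be the index $i$ that maximizes $|U_{l,i}|$. We need this index to be nearly independent of $U_l$. Let $P$ be the law of $(U_{l,i})_{i\le q}$, and $P'$ the law of $q$ independent copies of $Z_{v/q}$. The sum has the same law under $P$ and $P'$. Under $P'$, by symmetry, the maximizing index is uniform and independent of the sum. The event $E_l=\{|U_l|>\delta b/2\}$ has probability $O(1/m)$. By (\ref{scale}) and the Cauchy--Schwarz inequality,
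\[
\int_{E_l}|dP-dP'|=O(\rho_nm^{-1/2})=o(1/m),
\]
because $\rho_n=O(m^{-1/\alpha})$ and $\alpha<2$. Conditionally on $U_l$, couple $i_l/q$ maximally with a uniform variable $s_l$ on $\{1/q,\dots,1\}$, and adjoin $s_l$ to the $l$th block. Then $s_l$ is independent of $U_l$, and
\begin{equation}\label{marks}
\Prob\big(\text{$E_l$ occurs and $s_l\ne i_l/q$ for some $l\le m$}\big)\to0.
\end{equation}
Define $W'$ as in Lemma \ref{shift}, with
\[
\mu_k(w,s)=\rho_n\sum_{l=1}^{k-1}w_l\one_{\{|w_l|>\delta b\}}\,g^q(k-l-1+s_l).
\]

Split $\widehat R=\widehat R^{\le}+\widehat R^{>}$ according to whether $|U_{l,i}|\le\delta b$. Stable variables have tails $O(y^{-\alpha})$, and the $U_{l,i}$ are centered. So each coordinate of $\E\widehat R^{\le}$ is $O(\rho_nb^{1-\alpha})=O(1/m)$, whence $|\E\widehat R^{\le}|\to0$. Moreover,
\[
\E\big|\widehat R^{\le}-\E\widehat R^{\le}\big|^2\le C_q\rho_n^2m(\delta b)^{2-\alpha}=C_q\kappa^2\delta^{2-\alpha}.
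\]

For each $\delta'>0$, the probability that some block has two components of modulus above $\delta'b$ is $O(1/m)$. Since $|R|$ is bounded in probability, it follows that
\begin{equation}\label{onejump}
b^{-1}\max_{l\le m}\big(|W_l-U_{l,i_l}|+|U_l-U_{l,i_l}|\big)\to0\quad\text{in probability}.
\end{equation}
The expected number of pairs $(l,i)$ with $|U_{l,i}|/b\in[\delta-\delta',\delta+\delta']$ has a limit that vanishes as $\delta'\downarrow0$. Hence, with probability tending to one, the blocks with $|W_l|>\delta b$ are exactly those that have a component of modulus above $\delta b$, each has only one such component, and each satisfies $s_l=i_l/q$ by (\ref{marks}). The number of these blocks is bounded in probability. As $\rho_nb\to x$, (\ref{onejump}) gives $|\widehat R^{>}-\mu(W,s)|\to0$ in probability.

Combining these estimates with (\ref{Rhat}), we obtain
\[
\limsup_{n\to\infty}\E\big(1\wedge|R-\mu(W,s)|\big)\le Ce_q+C_q\delta^{1-\alpha/2}.
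\]
Since $I(f_v)\to I(f)$, Lemma \ref{shift} gives (\ref{approx}).

\step{Proof of (\ref{limit})} The vector $s$ is independent of $U$. So the density of the law of $W'$ with respect to that of $U$, evaluated at $U$, is
\[
\Lambda^{(n)}=\E_s\prod_{k=1}^m\frac{f_v(U_k-\mu_k(U,s))}{f_v(U_k)},
\]
where $\E_s$ averages over $s$ only. Let $\mathcal I=\{l\le m:|U_l|>\delta b\}$. With probability $1-O(1/m)$, the elements of $\mathcal I$ are more than $q$ apart and do not exceed $m-q$. On this event,
\[
\Lambda^{(n)}=\prod_{l\in\mathcal I}\int_0^1\prod_{k=1}^q\frac{f_v\big(U_{l+k}-\kappa(U_l/b)\,g^q(k-1+s)\big)}{f_v(U_{l+k})}\,ds .
\]
On $\{|y|>\delta\}$, the measures $m\Prob(U_1/b\in\cdot)$ converge weakly to the L\'evy measure of $Z$. Thus the finite point set $\{U_l/b:l\in\mathcal I\}$ converges in law to $\{J_i:|J_i|>\delta\}$. Given $\mathcal I$ and $(U_l)_{l\in\mathcal I}$, the remaining coordinates are i.i.d., with density $f_v$ conditioned on $[-\delta b,\delta b]$. This density tends to $f$ in $L^1$. The integrand is jointly continuous in $v$, $\kappa$, $U_l/b$ and the $U_{l+k}$, and the integral is an average of $q$ terms. By the continuous mapping theorem, $\Lambda^{(n)}$ converges in law to $\Lambda^{q,\delta}$. Therefore
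\[
\dtv(W',U)=\E(1-\Lambda^{(n)})^+\longrightarrow\E(1-\Lambda^{q,\delta})^+=\Phi^{q,\delta}.
\]
This proves (\ref{limit}), and with it Theorem \ref{thm2}. \hfill\rule{0.5em}{0.5em}

\end{document}
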